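\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm{i}}

\title{Cheridito's Threshold for Noise in a Finite Wiener Chaos and the Likelihood of the Mixed O-U Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood inference for the mixed fractional Ornstein--Uhlenbeck process with unknown Hurst parameter rests on Cheridito's theorem: for $H>3/4$ the driving noise is equivalent in law to Brownian motion. We replace the fractional Brownian motion by a process in the first $q$ Wiener chaoses. If its kernels are self-similar with stationary increments, the threshold is $3/4$ for every $q$, with no regularity assumption. If only its covariance is prescribed, the sharp threshold is $\max\{3/4,\,1-1/(2q)\}$. The second result comes from a Feldman--H\'ajek theorem for Gaussian measures translated by a chaos, in which the Schatten exponent $2$ is replaced by $\min\{2,\,q/(q-1)\}$.
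\end{abstract}

\section{Introduction}

The Ornstein--Uhlenbeck (O-U) process driven by a sum of white and long-memory noise is a common model for persistent data. Cai and Zhang \cite{CZ}, building on Chigansky and Kleptsyna \cite{CK}, study the local asymptotic normality (LAN) of its drift and Hurst parameters under continuous observation. When $H$ is unknown, one needs a dominating measure that does not depend on $H$. They obtain it from Cheridito's theorem \cite{Che}, in the form given in \cite{CCK}. For $H>1/2$, the sum of a Brownian motion and an independent fractional Brownian motion (fBm) is a semimartingale in its own filtration, equivalent in law to Brownian motion, exactly when $H>3/4$. The same fact removes arbitrage from the mixed market.

The fBm is only the first of the scaling limits of long-memory data. Nonlinear functionals lead to processes in higher Wiener chaoses, which have the same covariance \cite{Dob,MO,BT} and are also used to drive O-U models \cite{NT}. We therefore consider
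\begin{equation}\label{model}
dX_t=-\alpha X_t\,dt+dM_t,\qquad X_0=0,\qquad M_t=W_t+\sigma Z_t,\qquad t\in[0,T].
\end{equation}
Here $\alpha\in\R$, $\sigma>0$, $W$ is a standard Brownian motion, and $Z$ is an independent process in a finite chaos with the covariance of fBm. Throughout, $1/2<H<1$. Our objective is to decide when the likelihood approach of \cite{CZ} is available for \eqref{model}.

The proofs of Cheridito's theorem use the Feldman--H\'ajek criterion or linear filtering. So does the work on correlated mixtures \cite{CDM}, and these tools need Gaussian noise. For non-Gaussian translations of a Gaussian measure, there are criteria when the coordinates are independent \cite{SW}, and a characterization through multiplicative chaos \cite{Sha}. Quadratic variations of sums of Hermite processes are studied in \cite{CRTT}, and Wick polynomials are used to prove singularity in \cite{HKN}. We know of no earlier sharp covariance criterion for translations by a general chaos.

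The answer has two parts. For all self-similar kernels the threshold stays at $3/4$ (Theorem \ref{ss}). This cannot be deduced from the covariance: for $q\ge3$ there are noises with stationary increments and exactly the covariance of fBm for which $M$ fails to be a semimartingale up to $H=1-1/(2q)$, and never beyond (Theorem \ref{cov}). These noises are built from the spiked tensor model \cite{MR,PWB}, in which a signal can be detected far below the level at which low-degree polynomials see it \cite{KWB}.

\section{Main Result}

\subsection{Noise in a Finite Wiener Chaos}

Let $\mathcal P_q$ be the sum of the Wiener chaoses of orders $0,\dots,q$ over an isonormal process independent of $W$.

\begin{defn}
The class $\mathcal C_q(H)$ consists of the continuous centred processes with $Z_t\in\mathcal P_q$ and
\[
\E Z_sZ_t=\tfrac12\big(s^{2H}+t^{2H}-|t-s|^{2H}\big).
\]
The subclass $\mathcal C^{\rm ss}_q(H)$ consists of those of the form $Z_t=\sum_{k=1}^qI_k(Q^k_t)$. Here $I_k$ is the multiple integral with respect to a two-sided Brownian motion $B$, and the kernels $Q_t^k\in L^2(\R^k)$ satisfy, for $t,h,c>0$ and almost every $x$,
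\begin{equation}\label{kernel}
Q^k_{t+h}(x)-Q^k_t(x)=Q^k_h(x-t\mathbf 1),\qquad Q^k_{ct}(cx)=c^{H-k/2}Q^k_t(x),
\end{equation}
where $\mathbf 1=(1,\dots,1)$.
\end{defn}

The relations \eqref{kernel} express stationarity of increments and self-similarity at the level of kernels. They describe the self-similar chaos processes of Dobrushin \cite{Dob} and Mori--Oodaira \cite{MO}. The Hermite and generalized Hermite processes \cite{BT} are examples. We assume no smoothness, positivity, causality or product structure.

We call $M$ \emph{regular} if its law on $C[0,T]$ is equivalent to Wiener measure. By Girsanov's theorem it is then a semimartingale in its own filtration. We call $M$ \emph{singular} if its law is orthogonal to Wiener measure and it is not a semimartingale in its own filtration.

\subsection{Main Theorems}

\begin{thm}\label{ss}
Let $q\ge1$, $Z\in\mathcal C^{\rm ss}_q(H)$ and $\sigma,T>0$. Then $M$ is regular if $H>3/4$, and singular if $H\le3/4$.
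\end{thm}

\begin{thm}\label{cov}
Let $q\ge1$, $T>0$ and $H_q=\max\{3/4,\,1-1/(2q)\}$.
\begin{enumerate}
\item[(a)] If $H>H_q$, then $M$ is regular for every $Z\in\mathcal C_q(H)$ and $\sigma>0$.
\item[(b)] If $H\le3/4$, then $M$ is singular for every $Z\in\mathcal C_q(H)$ and $\sigma>0$.
\item[(c)] If $3/4<H\le H_q$, there is $Z\in\mathcal C_q(H)$ with stationary increments for which $M$ is singular. This holds for every $\sigma>0$ when $H<H_q$, and for all large $\sigma$ when $H=H_q$.
\end{enumerate}
\end{thm}

Part (a) is a case of a general theorem. Let $g=(g_i)$ be a sequence of independent standard normal variables, with law $\gamma$. For a random sequence $V$ independent of $g$, let $\nu_V$ be the law of $V+g$. Write $\mathfrak S_p$ for the Schatten class on $\ell^2$.

\begin{thm}\label{FH}
Let $Z_i\in\mathcal P_q$ for $i\ge1$, and let $\Sigma=(\E Z_iZ_j)$. Put $p_1=2$, and $p_q=q/(q-1)$ for $q\ge2$.
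\begin{enumerate}
\item[(a)] If $\Sigma\in\mathfrak S_{p_q}$, then $\nu_Z\sim\gamma$.
\item[(b)] If $\sum_{i,j}\Sigma_{ij}^2=\infty$, then $\nu_Z\perp\gamma$.
\item[(c)] For every $p>p_q$ there is such a sequence with $\Sigma\in\mathfrak S_p$ and $\nu_Z\perp\gamma$.
\end{enumerate}
\end{thm}

Thus the Feldman--H\'ajek dichotomy and its Hilbert--Schmidt criterion hold unchanged for translations of degree two. The criterion fails from degree three on.

\subsection{The Likelihood of the Mixed O-U Process}

\begin{cor}
Suppose that $Z\in\mathcal C_q^{\rm ss}(H)$ with $H>3/4$, or that $Z\in\mathcal C_q(H)$ with $H>H_q$. Then the law $\Pp^T_\theta$ of $X$, where $\theta=(H,\alpha)$, is equivalent to Wiener measure $\Pp^T$. There is a predictable functional $b$, almost surely square integrable in $t$, such that $X_t-\int_0^tb_s(X,\theta)\,ds$ is a Brownian motion and
\[
\frac{d\Pp^T_\theta}{d\Pp^T}(X)=\exp\Big(\int_0^Tb_t(X,\theta)\,dX_t-\frac12\int_0^Tb_t(X,\theta)^2\,dt\Big).
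\]
Whenever $M$ is singular, $\Pp^T_\theta\perp\Pp^T$ and $X$ is not a semimartingale.
\end{cor}

\begin{proof}
The map $M\mapsto X$ is a bijection of path space that preserves the filtration and adds a process of finite variation. It sends Wiener measure to an O-U law, which is equivalent to Wiener measure. In the regular case the density process is a strictly positive Brownian martingale, hence a stochastic exponential. Girsanov's theorem gives the rest.
\end{proof}

\begin{remark}
This is the representation from which \cite{CZ} start. It shows that in the regular range neither $H$, nor $q$, nor the kernels can be recovered exactly from a finite record. For non-Gaussian noise $b$ is a nonlinear filter, and we do not prove LAN as $T\to\infty$.
\end{remark}

\section{Useful Lemmas for Random Translations}

We use the following known facts \cite[Chapters 5--6]{Jan}, \cite{CW}. Part (i) also holds for the norms of Hilbert-valued polynomials.

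\begin{lem}\label{poly}
Let $0\ne Y\in\mathcal P_d$.
\begin{enumerate}
\item[(i)] The norms $\|Y\|_r$, $1\le r<\infty$, are comparable, with constants depending only on $d$ and the exponents. Moreover $\Pp(|Y|>t\|Y\|_2)\le C_d\exp(-c_dt^{2/d})$.
\item[(ii)] $\Pp(|Y|\le\varepsilon\|Y\|_2)\le C_d\varepsilon^{1/d}$. Hence, if $Y_n\in\mathcal P_d$ and $|\E Y_n|\to\infty$, then $|Y_n|\to\infty$ in probability.
\end{enumerate}
\end{lem}

Let $K_H$ be the bounded operator on $L^2[0,T]$ with kernel $H(2H-1)|t-s|^{2H-2}$. For $Z\in\mathcal C_q(H)$, the integral $Z(\varphi)=\int\varphi\,dZ$ has second moment $\langle\varphi,K_H\varphi\rangle$. Linear functionals of the observation therefore extend to all $\varphi\in L^2[0,T]$, by $L^2$ continuity under the sum of the law of $M$ and Wiener measure. The coordinates in any orthonormal basis $(e_i)$ generate the Borel $\sigma$-field up to null sets of this sum. So $M$ is regular if and only if $\nu_V\sim\gamma$ for $V_i=\sigma Z(e_i)$. For the same reason we may change the orthonormal basis in Theorem \ref{FH} when $\Sigma$ is bounded.

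Primes on random objects denote independent copies, and $\langle x,y\rangle_n=\sum_{i\le n}x_iy_i$. The next lemma is standard; compare \cite{Sha}.

\begin{lem}\label{shift}
(i) If $V-\widetilde V\in\ell^2$ almost surely, then $\nu_V\sim\nu_{\widetilde V}$. (ii) If $\nu_V\ll\gamma$, then $\nu_V\sim\gamma$. (iii) If $\sup_n\E\exp\langle V,V'\rangle_n<\infty$, then $\nu_V\ll\gamma$.
\end{lem}

\begin{proof}
Since $\nu_V(A)=\E\gamma(A-V)$, (i) follows from the Cameron--Martin theorem. By (i), the set on which $d\nu_V/d\gamma>0$ is invariant modulo $\gamma$ under translations by $\ell^2$. The Gaussian zero-one law \cite[Section 2.5]{Bog} gives (ii). The densities of the first $n$ coordinates, $L_n(x)=\E\exp(\langle x,V\rangle_n-\frac12\langle V,V\rangle_n)$, form a $\gamma$-martingale with $\int L_n^2\,d\gamma=\E\exp\langle V,V'\rangle_n$. This gives (iii).
\end{proof}

\begin{lem}\label{cond}
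Let $Y_1,Y_2,\dots$ be random elements of $\ell^2$. Suppose that each $Y_a$ is centred Gaussian conditionally on some $\sigma$-field $\mathcal A_a$, with conditional covariance $A_a$. Assume $\|A_a\|_\HS\le s_a^2$ almost surely, where $s_a>0$ and $s=\sum_as_a<1$. For any $\sigma$-field $\mathcal G$, the coordinatewise sum $V=\sum_a\E[Y_a\mid\mathcal G]$ satisfies $\nu_V\sim\gamma$.
\end{lem}

\begin{proof}
Each coordinate of $Y_a$ has $L^2$ norm at most $s_a$, so the sum converges. Put $\pi_a=s_a/s$. Jensen's inequality, applied to $V$ and then to $V'$, gives
\[
\E\exp\langle V,V'\rangle_n\le\sum_{a,b}\pi_a\pi_b\,\E\exp\langle Y_a/\pi_a,\,Y_b'/\pi_b\rangle_n .
\]
Given $\mathcal A_a$ and $\mathcal A'_b$, the two vectors are independent and Gaussian. Their $n\times n$ covariances $A,\widetilde A$ have Hilbert--Schmidt norm at most $s^2$. The conditional expectation is therefore
\[
\det(I-A\widetilde A)^{-1/2}\le(1-\operatorname{tr}A\widetilde A)^{-1/2}\le(1-s^4)^{-1/2}.
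\]
Apply Lemma \ref{shift}.
\end{proof}

Let $F\in\mathfrak h_0\otimes\dots\otimes\mathfrak h_q$ be a tensor over real separable Hilbert spaces, with Hilbert norm $\|F\|$. For nonempty $S\subset\{1,\dots,q\}$ put $\bar S=\{0,\dots,q\}\setminus S$. Let $\|F\|_S$ be the norm of $F$ as an operator from $\bigotimes_{i\in S}\mathfrak h_i$ to $\bigotimes_{i\in\bar S}\mathfrak h_i$. The following is a fourth-moment case of the flattening bounds for matrix chaos \cite{BLNH}.

\begin{lem}\label{flat}
Let $\xi^i$ be independent isonormal processes on $\mathfrak h_i$, $1\le i\le q$, and let $Y=F(\xi^1,\dots,\xi^q)\in\mathfrak h_0$. Fix $r\in\{1,\dots,q\}$. Given $(\xi^i)_{i\ne r}$, the vector $Y$ is centred Gaussian, and its covariance $A$ satisfies
\[
\E\|A\|_\HS^2\le3^{q-1}\|F\|^2\max_{S\ni r}\|F\|_S^2 .
\]
\end{lem}

\begin{proof}
By Fatou's lemma we may assume that the spaces are finite dimensional. In coordinates, $\|A\|^2_\HS$ involves four copies of $F$. The index $r$ is paired as $(12)(34)$, and the index $0$ as $(13)(24)$. By Wick's formula, each remaining index is paired in one of the three possible ways. Collect the indices with pairings $(12)(34)$, $(13)(24)$ and $(14)(23)$ into $s$, $u$ and $v$, and let $S\ni r$ be the first group. Each of the $3^{q-1}$ terms has the form
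\[
\sum F(s,u,v)F(s,\tilde u,\tilde v)F(\tilde s,u,\tilde v)F(\tilde s,\tilde u,v)=\sum\rho(u,v;\tilde u,\tilde v)\,\rho(u,\tilde v;\tilde u,v),
\]
where $\rho(u,v;\tilde u,\tilde v)=\sum_sF(s,u,v)F(s,\tilde u,\tilde v)$. By Cauchy--Schwarz this is at most $\|\rho\|_\HS^2\le\|F\|_S^2\|F\|^2$.
\end{proof}

\section{Proof of Theorem \ref{ss}}

\subsection{The Proof Roadmap}

The case $H\le3/4$ is contained in Theorem \ref{cov}(b), proved in Section \ref{below}. For $H>3/4$ we split each frequency band of the noise into pieces. After decoupling, each piece is Gaussian in one of its variables, with a small Hilbert--Schmidt covariance. The difficulty is to choose that variable, since the kernel is arbitrary.

For $\lambda\in\R^q$ and nonempty $S\subset\{1,\dots,q\}$, put
\[
\ell=\lambda_1+\dots+\lambda_q,\qquad\omega_S=\sum_{i\in S}\lambda_i .
\]
Call $u$ Hermitian if $u(-\lambda)=\overline{u(\lambda)}$. For Hermitian $u\in L^2(\R^q)$, let $k_u$ be its inverse unitary Fourier transform, which is real. Define
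\[
F_u(t,x)=k_u(x-t\mathbf1)\in L^2[0,T]\otimes L^2(\R)^{\otimes q},\qquad\text{so that }\|F_u\|^2=T\|u\|^2 .
\]
The key lemma is the following.

\begin{lem}\label{key}
Let $u\in L^2(\R^q)$ be Hermitian and vanish on $\{|\ell|<N\}$. Suppose that, for every nonempty $S$, the image of $|u|^2d\lambda$ under $\omega_S$ has density at most $a/|\omega|$. Then for every $n\ge1$ there is a decomposition $u=u_1+\dots+u_q+u_*$ into restrictions of $u$ to disjoint symmetric sets, such that
\[
\|u_*\|^2\le2^{-n}\|u\|^2,\qquad\|F_{u_r}\|_S\le C_q\,n\sqrt{a/N}\quad\text{whenever }r\in S .
\]
\end{lem}

We deduce the theorem from it. Consider first a single term $I_q(Q_t)$.

\medskip\noindent\emph{Step 1: scale invariance gives the hypothesis of Lemma \ref{key}.}
The first relation in \eqref{kernel} implies $(e^{-\ii t\ell}-1)\widehat Q_h=(e^{-\ii h\ell}-1)\widehat Q_t$. Hence
\[
\widehat Q_t(\lambda)=f(\lambda)\int_0^te^{-\ii s\ell}\,ds
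\]
for a Hermitian function $f$. By the second relation, $f$ agrees almost everywhere with a homogeneous function of degree $1-H-q/2$. Write $\lambda=\ell\eta$ with $\eta_1+\dots+\eta_q=1$. Then
\[
|f|^2d\lambda=|\ell|^{1-2H}d\ell\;\mu(d\eta),\qquad\mu(d\eta)=|f(\eta)|^2d\eta,
\]
and $\mu$ is finite because $Q_1\in L^2$.

For $N=2^j$, $j\ge1$, let $f_j=f\mathbf 1_{\{N\le|\ell|<2N\}}$. Then $\|f_j\|^2\le CN^{2-2H}$. For $\mu$-almost every $\eta$ we have $\omega_S(\eta)\neq0$. The image of $|\ell|^{1-2H}d\ell$ under $\ell\mapsto\omega=\ell\,\omega_S(\eta)$ then has density $|\ell|^{2-2H}/|\omega|$. Integrating over $\eta$, we see that Lemma \ref{key} applies to $f_j$ with $a=CN^{2-2H}$. Taking $n=j$, we obtain $f_j=\sum_rf_{j,r}+f_{j,*}$ with
\begin{equation}\label{pieces}
\|f_{j,*}\|^2\le CN^{1-2H},\qquad\|F_{f_{j,r}}\|^2\le CN^{2-2H},\qquad\|F_{f_{j,r}}\|_S^2\le Cj^2N^{1-2H}\quad(S\ni r).
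\end{equation}

Let $U_u(t)=I_q(F_u(t,\cdot))$. This is a random element of $L^2[0,T]$ with $\E\|U_u\|^2\le q!\,T\|u\|^2$. The function $f_0=f\mathbf1_{\{|\ell|<2\}}$ is square integrable. The integral of $\varphi$ against $I_q(Q_\cdot)$ equals $\sum_{j\ge0}\langle\varphi,U_{f_j}\rangle$ in $L^2(\Omega)$. By \eqref{pieces}, the series $U_{f_0}+\sum_{j\ge1}U_{f_{j,*}}$ converges in $L^2[0,T]$ almost surely.

\medskip\noindent\emph{Step 2: decoupling.}
On an enlarged space write $B=q^{-1/2}(B^1+\dots+B^q)$, with independent Brownian motions $B^i$ that are independent of $W$. We use the standard decoupling identity
\[
I_q(k)=q^{q/2}\,\E\Big[\int k(x)\,dB^1(x_1)\cdots dB^q(x_q)\Bigm|B\Big].
\]
It holds for product kernels, because conditional expectation acts on a Wick product factor by factor, and hence for all $k\in L^2(\R^q)$. Thus
\[
\sigma U_{f_{j,r}}=\E[Y_{j,r}\mid B],\qquad Y_{j,r}=\sigma q^{q/2}F_{f_{j,r}}(B^1,\dots,B^q).
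\]
Let $A_{j,r}$ be the covariance of $Y_{j,r}$ given $(B^i)_{i\ne r}$, and put $\delta=H-3/4>0$. Lemma \ref{flat} and \eqref{pieces} give
\[
\E\|A_{j,r}\|_\HS^2\le Cj^2N^{3-4H}=Cj^2N^{-4\delta}.
\]

\medskip\noindent\emph{Step 3: truncation.}
Let $\Omega_{j,r}=\{\|A_{j,r}\|_\HS\le N^{-\delta}\}$. By Lemma \ref{poly}(i), $\Pp(\Omega_{j,r}^c)\le C_m(jN^{-\delta})^m$ for every $m$. Since $\E\|Y_{j,r}\|^2\le CN^{2-2H}$, Cauchy--Schwarz gives
\[
\sum_{j,r}\E\big\|Y_{j,r}\mathbf1_{\Omega_{j,r}^c}\big\|<\infty .
\]
The conditional expectations of these terms given $B$ therefore also have an almost surely convergent sum in $L^2[0,T]$. The remaining terms $Y_{j,r}\mathbf1_{\Omega_{j,r}}$ are conditionally Gaussian, with covariances of Hilbert--Schmidt norm at most $2^{-j\delta}$.

Carry out these steps for each order $1,\dots,q$ in $Z$, and choose $j_0$ with $q^2\sum_{j\ge j_0}2^{-j\delta/2}<1$. Let $V$ be the sum of $\E[Y_{j,r}\mathbf1_{\Omega_{j,r}}\mid B]$ over $j\ge j_0$, all $r$ and all orders, written in a basis $(e_i)$. Lemma \ref{cond} gives $\nu_V\sim\gamma$. The sequence $(\sigma Z(e_i))$ differs from $V$ by an element of $\ell^2$ almost surely. By Lemma \ref{shift}(i), $M$ is regular. \qed

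\subsection{Proof of Lemma \ref{key}}

It suffices to treat $n=1$. Indeed, $u_*$ satisfies the hypotheses with the same $a$ and $N$, so we can repeat the construction $n$ times and add the pieces.

Put $w=|u|^2$, $m=\int w>0$ and $\lambda_0=-\ell$. Any $q$ of the variables $\lambda_0,\dots,\lambda_q$ form a coordinate system with unit Jacobian. For a nonempty proper subset $A$ of $\{0,\dots,q\}$, the image of $w\,d\lambda$ under $\lambda\mapsto\lambda_A=(\lambda_i)_{i\in A}$ therefore has a density $w_A$. For nonempty $S\subset\{1,\dots,q\}$ define
\[
D_S(\lambda)=\frac{w_S(\lambda_S)\,w_{\bar S}(\lambda_{\bar S})}{w(\lambda)} .
\]
These functions are even, positive and finite almost everywhere on $\{w>0\}$.

\medskip\noindent\emph{Step 1: $D_S$ controls the operator norm.}
Suppose that $D_S\le\Lambda$ on a symmetric set $E$. On $E$ we have $|u|\le\sqrt\Lambda\,w/\sqrt{w_Sw_{\bar S}}$. Take test functions $\varphi$ and $\psi$ of the variables in $S$ and $\bar S$, with $\psi$ extended by zero for $t\notin[0,T]$. Plancherel's theorem and Cauchy--Schwarz give
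\begin{align*}
|\langle F_{u\mathbf1_E},\varphi\otimes\psi\rangle|
&\le\sqrt{2\pi}\int_E|u|\,|\widehat\varphi(\lambda_S)|\,|\widehat\psi(\lambda_{\bar S})|\,d\lambda\\
&\le\sqrt{2\pi\Lambda}\Big(\int\frac{w|\widehat\varphi|^2}{w_S}\Big)^{1/2}\Big(\int\frac{w|\widehat\psi|^2}{w_{\bar S}}\Big)^{1/2}\le\sqrt{2\pi\Lambda}\,\|\varphi\|\|\psi\| .
\end{align*}
Hence $\|F_{u\mathbf 1_E}\|_S\le\sqrt{2\pi\Lambda}$.

\medskip\noindent\emph{Step 2: two integral inequalities.}
Let $h_S$ be the density of the image of $w\,d\lambda$ under $\omega_S$. For fixed $\lambda_S$, the integral of $w_{\bar S}$ over the remaining variables is $h_S(\omega_S)$. Therefore
\begin{equation}\label{one}
\int|\omega_S|D_S\,w\,d\lambda\le\int|\omega|h_S(\omega)^2d\omega\le am .
\end{equation}

Say that $S$ and $S'$ \emph{cross} if $U=S\setminus S'$, $V=S'\setminus S$ and $S\cap S'$ are all nonempty. In that case put
\[
R(S,S')=\frac{w_S\,w_{\overline{S'}}}{w_U\,w_{\bar V}},\qquad\text{so that}\qquad R(S,S')R(S',S)=\frac{D_SD_{S'}}{D_UD_V}.
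\]
The sets $S$ and $\overline{S'}$ have union $\bar V$ and intersection $U$. Integrating first over the variables outside $U$, we get
\begin{equation}\label{two}
\int R(S,S')\,w\,d\lambda\le\int\frac{w_S\,w_{\overline{S'}}}{w_U}\,d\lambda_{\bar V}=\int w_U\,d\lambda_U=m .
\end{equation}

Let $L=4^{q+1}$. There are at most $2^q+4^q$ inequalities \eqref{one} and \eqref{two}. By Markov's inequality there is a symmetric set $E\subset\{w>0\}$ with $\int_Ew\ge m/2$ on which $|\omega_S|D_S\le La$ for all $S$, and $R(S,S')\le L$ for all crossing pairs. In particular, on $E$,
\begin{equation}\label{posi}
\max\{D_{S\setminus S'},D_{S'\setminus S}\}\ge L^{-1}\min\{D_S,D_{S'}\}\quad\text{if $S$ and $S'$ cross.}
\end{equation}

\medskip\noindent\emph{Step 3: choice of the variable.}
Let $\Lambda=2qL^{q^2+1}a/N$. We claim that for each $\lambda\in E$ there is an $r$ with $D_S(\lambda)\le\Lambda$ for all $S\ni r$. The argument is the uncrossing method for symmetric submodular functions \cite{NI}, with \eqref{posi} as a pointwise substitute for the submodularity of mutual information.

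If the claim fails, $\{1,\dots,q\}$ is covered by at most $q$ sets with $D_S>\Lambda$. If one member of the cover is contained in another, delete it. If two members $S,S'$ cross, replace $S$ by $S\setminus S'$ or $S'$ by $S'\setminus S$, choosing the difference with the larger value of $D$. Each operation preserves the cover and reduces the sum of the cardinalities. By \eqref{posi}, it lowers the smallest value of $D$ by a factor of at most $L$.

After at most $q^2$ operations we reach a partition $\mathcal F$ with $D_S>\Lambda L^{-q^2}$ for all $S\in\mathcal F$. Then
\[
N\le|\ell|\le\sum_{S\in\mathcal F}|\omega_S|\le qLa\,L^{q^2}/\Lambda=N/2,
\]
a contradiction.

Let $E_r$ be the set of $\lambda\in E$ for which $r$ is the smallest index given by the claim. Put $u_r=u\mathbf1_{E_r}$ and $u_*=u\mathbf1_{E^c}$. Step 1 completes the proof. \qed

\section{Proof of Theorems \ref{cov} and \ref{FH}}

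We use repeatedly that two laws are orthogonal if some sequence of statistics is tight under one and diverges in probability under the other. We also use that the integrals of simple predictable processes bounded by $1$ against a semimartingale are bounded in probability.

\subsection{Proof of Theorem \ref{FH}(a) and (b)}

(a) We may assume $q\ge2$. Write $p=p_q$, so that $1/p+1/q=1$. Pass to an eigenbasis of $\Sigma$ and discard the coordinates with $Z_i=0$. Then $\E Z_iZ_j=\mu_i\delta_{ij}$, with $\mu_1\ge\mu_2\ge\cdots$ and $\sum\mu_i^p<\infty$. We may assume that infinitely many coordinates remain. Since $\mu_m\le Cm^{-1/p}$,
\[
\Big(\sum_{i>m}\mu_i^q\Big)^{1/q}\le\Big(\mu_m^{q-p}\sum_{i>m}\mu_i^p\Big)^{1/q}\le\varepsilon_m\,m^{-(q-2)/q},\qquad\varepsilon_m\to0 .
\]
By Lemma \ref{poly}(i), $\E\sum|Z_i|^{2p}<\infty$. Put $E_K=\{\sum|Z_i|^{2p}\le K^p\}$ and $V=Z\mathbf1_{E_K}$. On $E_K\cap E_K'$, H\"older's inequality gives
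\[
\sum_{i\le m}|Z_iZ_i'|\le Km^{1/q},\qquad\sum_{i>m}\mu_i(Z_i')^2\le K\varepsilon_m\,m^{-(q-2)/q}.
\]
Given $Z'$, the sum $\sum_{m<i\le n}Z_iZ_i'$ belongs to $\mathcal P_q$. On $E_K'$ its conditional second moment obeys the second bound. The tail estimate of Lemma \ref{poly}(i) now yields, uniformly in $n$,
\[
\Pp\big(\langle V,V'\rangle_n>2Km^{1/q}\big)\le C\exp\big(-c(Km/\varepsilon_m)^{1/q}\big).
\]
Since $\varepsilon_m\to0$,
\[
\sup_n\E e^{\langle V,V'\rangle_n}\le e^{2K}+C\sum_{m\ge1}\exp\big(2K(m+1)^{1/q}-c(Km/\varepsilon_m)^{1/q}\big)<\infty .
\]
By Lemma \ref{shift}, $\nu_V\ll\gamma$. Letting $K\to\infty$ gives $\nu_Z\ll\gamma$, and hence $\nu_Z\sim\gamma$.

(b) Let $\Sigma_n$ be the leading $n\times n$ block of $\Sigma$. Put $A_n=\Sigma_n/\|\Sigma_n\|_\HS$ and $S_n(x)=\langle x,A_nx\rangle-\operatorname{tr}A_n$. Under $\gamma$, $S_n$ has mean zero and variance $2$. On the other hand,
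\[
S_n(Z+g)=S_n(g)+2\langle g,A_nZ\rangle+R_n,\qquad R_n=\langle Z,A_nZ\rangle\ge0 .
\]
Here $R_n\in\mathcal P_{2q}$ and $\E R_n=\|\Sigma_n\|_\HS\to\infty$, so $R_n\to\infty$ in probability. Given $Z$, the middle term is centred with variance at most $4R_n$. Hence $S_n(Z+g)\to\infty$ in probability. \qed

\subsection{Proof of Theorem \ref{cov}(a)}

Let $\kappa=\Gamma(2H+1)\sin(\pi H)/(2\pi)$, so that fractional noise has spectral density $\kappa|\lambda|^{1-2H}$. Suppose that $\varphi$ has zero integral over each of $n$ equal subintervals of $[0,T]$. Its primitive $\Phi$ is supported in $[0,T]$, and $\|\Phi\|\le(T/n)\|\varphi\|$. By H\"older's inequality,
\[
\langle\varphi,K_H\varphi\rangle=2\pi\kappa\int|\widehat\varphi|^2|\lambda|^{1-2H}d\lambda\le C\|\varphi\|^{3-2H}\|\Phi\|^{2H-1}\le Cn^{1-2H}\|\varphi\|^2 .
\]
The min-max principle gives
\begin{equation}\label{eig}
K_H\in\mathfrak S_p\quad\text{whenever }(2H-1)p>1 .
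\end{equation}
The inequality $(2H-1)p_q>1$ is equivalent to $H>H_q$, so Theorem \ref{FH}(a) applies. \qed

\subsection{Proof of Theorem \ref{cov}(b)}\label{below}

Let $\Delta=T/n\le1$. Let $g_k$ and $z_k$ be the increments of $W$ and $Z$ over $[(k-1)\Delta,k\Delta]$, divided by $\Delta^{1/2}$ and $\Delta^H$ respectively. The increment of $M$ is $\sqrt\Delta(g_k+\varepsilon z_k)$, where $\varepsilon=\sigma\Delta^{H-1/2}$. We have $\E z_kz_l=\rho(k-l)\ge0$, with $\rho(l)\sim H(2H-1)l^{2H-2}$. Since $H\le3/4$,
\[
r_L=\Big(\sum_{l=1}^L\rho(l)^2\Big)^{1/2}\to\infty\quad\text{as }L\to\infty .
\]
Put $v_k=r_L^{-1}\sum_{l=1}^L\rho(l)g_{k-l}$, which is standard normal, and $y_k=r_L^{-1}\sum_{l=1}^L\rho(l)z_{k-l}$. Consider
\[
\Gamma=\sqrt\Delta\sum_{k=L+1}^n\sin(v_k+\varepsilon y_k)\,(g_k+\varepsilon z_k).
\]
This is the integral against $M$ of a simple predictable functional of $M$ bounded by $1$. Under Wiener measure the same functional has second moment at most $T$.

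Put $d_n=n\varepsilon^2\sqrt\Delta=\sigma^2T\Delta^{2H-3/2}\ge\sigma^2T$. The part of $\Gamma$ containing the factor $g_k$ is a martingale given $Z$, with second moment at most $T$. In the other part, expand the sine around $v_k$.
\begin{itemize}
\item The term $\varepsilon\sqrt\Delta\sum\sin(v_k)z_k$ has second moment at most $\sigma^2\Delta^{2H}\sum_{k,l\le n}\rho(k-l)=\sigma^2T^{2H}$.
\item The linear term is $d_nn^{-1}\sum\cos(v_k)y_kz_k$. The variables $\cos v_k$ are $L$-dependent and independent of $Z$. Replacing them by their mean $e^{-1/2}$ costs at most $C_Ld_nn^{-1/2}$ in $L^2$.
\item The Taylor remainder is at most $C_L\varepsilon d_n$ in $L^1$, by Lemma \ref{poly}(i).
\end{itemize}
Choosing $n=n(L)\ge2L$ large enough, we obtain
\[
\Gamma/d_n=e^{-1/2}Y_L+R_L,\qquad Y_L=n^{-1}\sum_{k=L+1}^ny_kz_k,\qquad\sup_L\E|R_L|<\infty .
\]
Now $Y_L\in\mathcal P_{2q}$ and $\E Y_L\ge r_L/2\to\infty$. By Lemma \ref{poly}(ii), $|\Gamma|\to\infty$ in probability. Hence $M$ is singular. \qed

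\subsection{Proof of Theorem \ref{cov}(c) and Theorem \ref{FH}(c)}

Here $q\ge3$ and $q(1-H)\ge1/2$, with equality only at $H=H_q$. The idea is to fill $n^q$ frequencies using only of order $n$ slowly varying Gaussian variables. The observer fits them on one time interval and predicts the noise on the next.

\medskip\noindent\emph{Step 1: the noise.}
Let $b\ge2$ be a large constant, fixed in Step 2, and put $\tau=2\pi/b$. For $j\ge1$ let $n=n_j=2^{5^j}$ and $N=N_j=n^q$. Take independent circular complex stationary Gaussian processes $\zeta_{j,r,a}$, for $1\le r\le q$ and $0\le a<n$. Each has unit variance and uniform spectral distribution on $[-1/q,1/q]$. Define
\[
U_j(t)=\sqrt2\,\operatorname{Re}\Big(e^{\ii bNt}\prod_{r=1}^q\frac1{\sqrt n}\sum_{a=0}^{n-1}\zeta_{j,r,a}(t)\,e^{\ii ban^{r-1}t}\Big).
\]
This is a stationary process in the $q$th chaos, with variance one. Every integer $0\le k<N$ has a unique expansion in base $n$. The spectral density $\phi_j$ of $U_j$ is therefore at most $q/(4N)$, and it is supported in $\{bN-1\le|\lambda|\le2bN\}$. These bands are disjoint. Set
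\[
c_j^2=\kappa N(2bN)^{1-2H}/q,\qquad\text{so that }c_j=c\,n_j^{q(1-H)}\text{ with }c=c(b,q,H)>0 .
\]
Then $\phi=\kappa|\lambda|^{1-2H}-\sum_jc_j^2\phi_j\ge0$. Let $G$ be an independent Gaussian process with stationary increments, whose generalized derivative has spectral density $\phi$. The process
\[
Z_t=G_t+\sum_jc_j\int_0^tU_j(s)\,ds
\]
has stationary increments, and its continuous version belongs to $\mathcal C_q(H)$.

\medskip\noindent\emph{Step 2: a small class of strategies.}
Define $F_j$ like $U_j$, with every $\zeta(t)$ replaced by $\zeta(0)$. It is $\tau$-periodic, and
\[
\E|U_j(t)-F_j(t)|^2=2-2\Big(\frac{\sin(t/q)}{t/q}\Big)^q\le t^2 .
\]
Moreover $F_j(t)=P_t(x)$, where $P_t$ is a polynomial of degree $q$ and $x\in\R^{2qn}$ collects the values $\zeta(0)$.

Divide each period into $N^2$ equal cells, and let $\bar t$ be the left endpoint of the cell containing $t$. Then $\|F_j(t)-F_j(\bar t)\|_2\le4\pi/N$. Let $\mathcal S_j$ be the finite class of periodic step functions $t\mapsto\operatorname{sgn}P_{\bar t}(x)$, $x\in\R^{2qn}$, where $\operatorname{sgn}0=-1$.

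Signs of polynomials of degree $q$ in $d$ parameters form a class of VC dimension at most $C_qd$ \cite[Theorem 8.3]{AB}. Let $\varphi\mapsto\Xi(\varphi)$ be linear, centred and Gaussian on $L^2[0,\tau]$, with $\E\Xi(\varphi)^2\le v^2\|\varphi\|^2$. Dudley's bound for VC classes \cite[Chapter 8]{Ver} gives
\begin{equation}\label{vc}
\E\max_{s\in\mathcal S_j}|\Xi(s)|\le C_0\,v\sqrt{\tau n_j},\qquad C_0=C_0(q).
\end{equation}

Put $J(s)=\int_0^\tau sF_j\,dt$ and $s_j^*(t)=\operatorname{sgn}F_j(\bar t)$. The law of $F_j(t)$ depends only on $q$ and has no atom at zero. Choose $\eta=\eta(q)>0$ with $\Pp(|F_j(t)|<4\eta)\le1/20$. By Markov's inequality, $\int_0^\tau|F_j|\,dt\ge2\eta\tau$ with probability at least $9/10$. Since $s_j^*(t)F_j(t)\ge|F_j(t)|-2|F_j(t)-F_j(\bar t)|$, we have for large $j$
\begin{equation}\label{signal}
\Pp\big(J(s_j^*)\ge\eta\tau\big)\ge4/5 .
\end{equation}

Now fix $b$ so that $\tau\le\min\{T/2,\eta/400\}$, and write $m_j=\sigma c_j\eta\tau$. We assume that
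\begin{equation}\label{snr}
C_0\sqrt{\tau n_j}\le m_j/200\quad\text{for all large }j .
\end{equation}
This holds for every $\sigma>0$ if $H<H_q$, and for all large $\sigma$ if $H=H_q$.

\medskip\noindent\emph{Step 3: $M$ is not a semimartingale.}
For $l=1,2$ put $\Gamma_l(s)=\int_{(l-1)\tau}^{l\tau}s\,dM$. We bound the contribution of each component of $M$ to $\E\max_{s\in\mathcal S_j}|\Gamma_l(s)-\sigma c_jJ(s)|$.
\begin{itemize}
\item By \eqref{vc} and \eqref{snr}, $W$ contributes at most $m_j/200$.
\item The difference $U_j-F_j$ contributes at most $2\sigma c_j\tau^2\le m_j/200$.
\item The $U_i$ with $i<j$ contribute at most $\sigma\tau\sum_{i<j}c_i=o(c_j)$.
\item For $i>j$, the integral of $U_i$ over a cell has $L^2$ norm at most $2/(bN_i-1)$. These terms contribute $O(N_j^2N_{j+1}^{-H})=O(N_j^{2-5H})=o(1)$.
\item Split $G$ at frequency $n_j$. The low part has a derivative of standard deviation $O(n_j^{1-H})$. The high part satisfies \eqref{vc} with $v=O(n_j^{1/2-H})$. So $G$ contributes $O(n_j^{1-H})=o(c_j)$.
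\end{itemize}
Consequently $e_j=\max_{l,s}|\Gamma_l(s)-\sigma c_jJ(s)|$ satisfies $\E e_j\le(1/50+o(1))m_j$. For large $j$, therefore, $\Pp(e_j>m_j/4)\le1/10$.

Let $\hat s_j$ be the first maximizer of $\Gamma_1$ in a fixed ordering of $\mathcal S_j$. It is determined by the path of $M$ on $[0,\tau]$, so $\hat s_j\mathbf1_{(\tau,2\tau]}$ is simple and predictable. By \eqref{signal}, with probability at least $7/10$,
\[
\Gamma_2(\hat s_j)\ge\Gamma_1(\hat s_j)-2e_j\ge\Gamma_1(s_j^*)-2e_j\ge\sigma c_jJ(s_j^*)-3e_j\ge m_j/4 .
\]
Since $m_j\to\infty$, $M$ is not a semimartingale.

\medskip\noindent\emph{Step 4: the laws are orthogonal.}
Under Wiener measure, \eqref{vc}, Gaussian concentration and the Borel--Cantelli lemma show that, almost surely,
\[
\max_{s\in\mathcal S_j}\Gamma_1(s)\le2C_0\sqrt{\tau n_j}\le m_j/100\quad\text{for all large }j .
\]
Under the law of $M$, write $\Gamma_1(s_j^*)=\sigma c_j\int_0^\tau s_j^*U_j\,dt+R_j$. The function $s_j^*$ is independent of the components of $M$ that enter $R_j$, and their covariance operator is at most $I+\sigma^2K_H$. Hence $\sup_j\E R_j^2<\infty$, and $R_j=o(m_j)$ almost surely.

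The events $\{\int_0^\tau s_j^*U_j\,dt\ge\eta\tau/2\}$ are independent. By \eqref{signal} and Markov's inequality, their probabilities are at least $4/5-2\tau/\eta\ge1/2$ for large $j$. So they occur infinitely often, and almost surely $\max_{s\in\mathcal S_j}\Gamma_1(s)\ge m_j/3$ for infinitely many $j$. This proves Theorem \ref{cov}(c).

Finally we prove Theorem \ref{FH}(c). For $q\ge3$ and $p>p_q$, choose $H\in(3/4,H_q)$ with $(2H-1)p>1$. The process just constructed gives $\nu_Z\perp\gamma$, and $\Sigma\in\mathfrak S_p$ by \eqref{eig}. For $q\le2$, take independent centred Gaussian $Z_i$ with variances $i^{-1/2}$ and apply Theorem \ref{FH}(b). \qed

\begin{thebibliography}{99}
\bibitem{AB} M. Anthony and P. Bartlett, \emph{Neural Network Learning: Theoretical Foundations}, Cambridge University Press, 1999.
\bibitem{BT} S. Bai and M. S. Taqqu, Generalized Hermite processes, discrete chaos and limit theorems, \emph{Stochastic Process. Appl.} 124 (2014).
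\bibitem{BLNH} A. S. Bandeira, K. Lucca, P. Nizi\'c-Nikolac and R. van Handel, Matrix chaos inequalities and chaos of combinatorial type, \emph{STOC} 2025.
\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.
\bibitem{CCK} C. Cai, P. Chigansky and M. Kleptsyna, Mixed Gaussian processes: a filtering approach, \emph{Ann. Probab.} 44 (2016).
\bibitem{CZ} C. Cai and C. Zhang, LAN property for the drift and Hurst parameters in the mixed fractional O-U process with continuous observations, arXiv:2510.17233.
\bibitem{CW} A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, \emph{Math. Res. Lett.} 8 (2001).
\bibitem{Che} P. Cheridito, Mixed fractional Brownian motion, \emph{Bernoulli} 7 (2001), 913--934.
\bibitem{CK} P. Chigansky and M. Kleptsyna, Estimation of the Hurst parameter from continuous noisy data, arXiv:2205.11092.
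\bibitem{CDM} C. H. Chong, T. Delerue and F. Mies, Rate-optimal estimation of mixed semimartingales, arXiv:2207.10464.
\bibitem{CRTT} M. Clausel, F. Roueff, M. S. Taqqu and C. Tudor, Asymptotic behavior of the quadratic variation of the sum of two Hermite processes of consecutive orders, \emph{Stochastic Process. Appl.} 124 (2014), 2517--2541.
\bibitem{Dob} R. L. Dobrushin, Gaussian and their subordinated self-similar random generalized fields, \emph{Ann. Probab.} 7 (1979).
\bibitem{HKN} M. Hairer, S. Kusuoka and H. Nagoji, Singularity of solutions to singular SPDEs, arXiv:2409.10037.
\bibitem{Jan} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{KWB} D. Kunisky, A. S. Wein and A. S. Bandeira, Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio, arXiv:1907.11636.
\bibitem{MR} A. Montanari and E. Richard, A statistical model for tensor PCA, \emph{NIPS} 2014.
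\bibitem{MO} T. Mori and H. Oodaira, The law of the iterated logarithm for self-similar processes represented by multiple Wiener integrals, \emph{Probab. Theory Related Fields} 71 (1986).
\bibitem{NI} H. Nagamochi and T. Ibaraki, \emph{Algorithmic Aspects of Graph Connectivity}, Cambridge University Press, 2008.
\bibitem{NT} I. Nourdin and T. T. D. Tran, Statistical inference for Vasicek-type model driven by Hermite processes, \emph{Stochastic Process. Appl.} 129 (2019).
\bibitem{PWB} A. Perry, A. S. Wein and A. S. Bandeira, Statistical limits of spiked tensor models, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56 (2020).
\bibitem{SW} H. Sato and C. Watari, Some integral inequalities and absolute continuity of a symmetric random translation, \emph{J. Funct. Anal.} 114 (1993).
\bibitem{Sha} A. Shamov, On Gaussian multiplicative chaos, \emph{J. Funct. Anal.} 270 (2016).
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
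\end{thebibliography}

\end{document}
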